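# Regression models on Riemannian symmetric spaces that do not depend on the origin of the covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** Intrinsic regression models for manifold-valued responses are built around a centre, and recentring the covariates can change the model. We ask whether this can be avoided with two or more continuous covariates. We allow any finite number of parameters but require regularity: the model is identifiable and non-singular at the hypothesis of no effect, and contains all linear effects to first order. On a Riemannian symmetric space, a regular model closed under covariate shifts and all isometries exists if and only if the space is flat. If there is no Euclidean factor and only the connected isometry group is imposed, one exists if and only if every irreducible factor of the universal cover is a compact Lie group or its non-compact dual. In the excluded cases, every regular equivariant model has, for some shifts, a local recentring error of at least the order of the cube of the effect size, and this order is sharp. Finally, a manifold carrying a regular model closed under all affine recodings of the covariates has a contractible universal cover. Spheres of dimension at least 2 and Kendall's planar shape spaces therefore carry none.

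*Keywords*: Centring; Equivariance; Geodesic regression; Lie group; Link function; Riemannian symmetric space; Singular model

## 1. Introduction

Directions, rotations, planar shapes and diffusion tensors take values in Riemannian symmetric spaces (RSSs). Cornea *et al.* (2017) gave a general framework for regressing such responses on several covariates. Their single-centre links are organized around the mean response at $x=0$, and the covariates are centred at their mean. In a linear model, centring is only a reparameterization. On a curved space it is part of the model, so two studies of one population with different mean ages may fit different families of functions.

Invariance under recoding is a classical requirement of a regression model (Peixoto, 1990; McCullagh, 2002). With one covariate it is met by geodesics (Fletcher, 2013) and Riemannian polynomials (Hinkle *et al.*, 2014). Bi-invariant geodesic regression on Lie groups also uses one covariate (Schade *et al.*, 2025; Hanik and von Tycowicz, 2026). With several covariates, common choices are to exponentiate a tangent predictor (Kim *et al.*, 2014; Stöcker *et al.*, 2023), to project a linear model (Presnell *et al.*, 1998; Steyer *et al.*, 2023) or to impose an abelian group structure (Lin *et al.*, 2023). Steyer *et al.* (2023) remarked that multiple regression transfers to curved spaces less directly than simple regression.

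Classical geometry explains the difficulty for the smallest models. If a family is determined by an intercept and slopes and is closed under affine recoding, it consists of the affine maps for a flat connection. Complete flat manifolds are covered by Euclidean space (Auslander and Markus, 1955). This does not say whether extra parameters help, or what happens when only shifts are imposed, and we know of no earlier treatment of either question.

We answer these questions for regular models (definition 1) with at least two covariates and any finite number of parameters.

(a) We show that closure under shifts and all isometries is possible exactly on flat RSSs.

(b) For RSSs without a Euclidean factor, we determine when closure under shifts and the connected isometry group is possible, and give explicit links when it is.

(c) In the cases excluded by (a) and (b), we find the best possible order of the local recentring error.

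(d) We show that closure under all affine recodings forces the universal cover to be contractible, with no symmetry imposed on the response.

Section 2 collects the geometry and Section 3 defines the models. The theorems are in Section 4 and are applied to standard response spaces in Section 5. Section 6 discusses what remains open. All proofs are in Appendix A.

## 2. Differential geometry preliminaries

The facts below can be found in Helgason (1978) and Wolf (2011). Let $\mathcal M$ be an RSS of dimension $m$, with base point $p$ and geodesic symmetries $\sigma_q$. Let $G$ be the connected Lie group generated by the products $\sigma_q\sigma_{q'}$. The identity component $K$ of its isotropy group at $p$ is compact. The Lie algebra of $G$ splits as $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with $\mathfrak p\cong T_p\mathcal M$ and $\mathfrak k=[\mathfrak p,\mathfrak p]$. The curvature is $R(a,b)c=-[[a,b],c]$. For $q=gp$ we write $\mathfrak p_q=\mathrm{Ad}(g)\mathfrak p$.

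The universal cover of $\mathcal M$ is a product of a Euclidean factor and irreducible factors of compact or non-compact type. If there is no Euclidean factor, $G$ is semisimple and is the identity component of the isometry group. A flat RSS is an abelian Lie group. An RSS with no factor of compact type is diffeomorphic to one.

We say that $\mathcal M$ is of *group type* if it has no Euclidean factor and each irreducible factor is a compact simple Lie group $H$ or its dual $H_{\mathbb C}/H$. Examples are $S^3$, $\mathrm{SO}(3)$ and the hyperbolic space $\mathbb H^3$.

We use one classification result, which is needed only for spaces without a Euclidean factor.

*Fact 1* (Laquer, 1992; see also Benito *et al.*, 1999). Let $\mathcal M$ be irreducible, non-flat and not of group type. The space of $K$-equivariant bilinear maps $\mathfrak p\times\mathfrak p\to\mathfrak p$ is zero unless $\mathcal M$ or its dual is locally $\mathrm{SU}(n)/\mathrm{SO}(n)$, $\mathrm{SU}(2n)/\mathrm{Sp}(n)$ with $n\ge3$, or $E_6/F_4$. In those cases it is one dimensional.

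In the exceptional cases $\mathfrak p$ is absolutely irreducible. It is the space of traceless Hermitian $n\times n$ matrices over the reals, the quaternions or, with $n=3$, the octonions. Real diagonal matrices have bracket zero, and the bilinear maps are the multiples of

$$J(a)c=a\circ c-n^{-1}\mathrm{tr}(a\circ c)I,\qquad a\circ c=(ac+ca)/2. \tag{1}$$

Each $J(a)$ is self-adjoint.

## 3. Invariant regression models

### 3.1. Formulation

A *model* with $d$ covariates is a set $\mathcal F$ of smooth maps $\mathbb R^d\to\mathcal M$ that contains the constants. Its members are the candidate conditional means, and no error distribution is specified. We give $\mathcal F$ the topology of locally uniform convergence of all derivatives.

*Definition 1.* The model is *regular* if an open neighbourhood of the constants in $\mathcal F$ is the homeomorphic image of a finite dimensional manifold $\Theta$ under $\theta\mapsto\mu(\cdot,\theta)$, where the link $\mu:\mathbb R^d\times\Theta\to\mathcal M$ is smooth and, at the parameter $\theta_q$ of each constant $q$,

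(R1) the differential $T_{\theta_q}\Theta\to C^\infty(\mathbb R^d,T_q\mathcal M)$ is injective;

(R2) its image $W_q$ contains every affine map $\mathbb R^d\to T_q\mathcal M$.

Condition (R1) is the rank condition behind the usual $\chi^2$-tests of no covariate effect. Condition (R2) says that all main effects are present. The geodesic link

$$\mu(x,q,B)=\mathrm{Exp}_q(Bx),\qquad B:\mathbb R^d\to T_q\mathcal M\ \text{linear}, \tag{2}$$

is regular. So are its extensions in which $Bx$ is replaced by a general polynomial of given degree vanishing at $0$.

We call $\mathcal F$

- *shift invariant* if $f\in\mathcal F$ implies $f(\cdot+s)\in\mathcal F$ for all $s$;
- *affine invariant* if it implies $f(A\cdot+s)\in\mathcal F$ for all $s$ and all invertible $A$;
- *equivariant* under a set of transformations $g$ of $\mathcal M$ if it implies $g\circ f\in\mathcal F$.

Under these closure properties, the set of intrinsic least squares fits transforms together with the data.

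### 3.2. A theoretical example: the unit sphere

Take link (2) on $S^2$, with two orthogonal slopes of length $\epsilon>0$. Lines through $x=0$ are sent to geodesics. In polar co-ordinates about $q$, the line $t\mapsto(1,t)$ is sent to the curve with radius $\epsilon\sqrt{1+t^2}$ and angle $\tan^{-1}t$. At $t=0$ its covariant acceleration has length

$$\epsilon-\sin\epsilon\cos\epsilon=\tfrac23\epsilon^3+O(\epsilon^5).$$

An analyst who centres the covariates at $(1,0)$ therefore has a misspecified model.

Two repairs suggest themselves. One is to add quadratic and higher terms to the predictor. The other is to estimate the centre, using $\mathrm{Exp}_q\{B(x-x_0)\}$. The second family is affine invariant and equivariant, but $x_0$ is unidentified when $B=0$, as in Davies (1977). The results below show that the first repair never restores invariance, and that the singularity of the second cannot be removed.

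## 4. Existence of invariant models

Throughout this section, $d\ge2$. For $d=1$, the geodesics form a regular model with all the invariances considered here.

### 4.1. Shifts of the covariates

*Theorem 1.* An RSS carries a regular, shift invariant model that is equivariant under all geodesic symmetries if and only if it is flat. In the flat case, the linear model is affine invariant and equivariant under all isometries.

Theorem 1 rules out every finite enlargement of the geodesic link that stays regular and equivariant. Geodesic symmetries need not lie in $G$, however, and giving them up changes the answer.

*Theorem 2.* Let $\mathcal M$ be an RSS without a Euclidean factor. It carries a regular, shift invariant, $G$-equivariant model if and only if it is of group type. In that case there is such a model with exactly $m(d+1)$ parameters.

The models in theorem 2 are explicit. On a compact group $H$ with Lie algebra $\mathfrak h$, take

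$$\mu(x)=e^{x_1A_1}e^{x_2A_2}\cdots e^{x_dA_d}\,q,\qquad A_j\in\mathfrak h. \tag{3}$$

This is the product-of-exponentials formula of robot kinematics (Brockett, 1984). On $H_{\mathbb C}/H$, pair the covariates as $z_j=x_{2j-1}+ix_{2j}$ for $j\le\lfloor d/2\rfloor$, and take

$$\mu(x)=e^{z_1A_1}\cdots e^{z_{\lfloor d/2\rfloor}A_{\lfloor d/2\rfloor}}\,e^{x_dA_*}\,q,\qquad A_j\in\mathfrak h_{\mathbb C},\quad A_*\in\mathfrak p_q. \tag{4}$$

The factor containing $A_*$ is omitted when $d$ is even. Both links have the single-centre property of Cornea *et al.* (2017), and as many parameters as link (2). Their cost is that they depend on an ordering of the covariates.

### 4.2. Size of the recentring error

Let $\mathcal X$ be a bounded open set containing $0$, and let $\nu$ be a design distribution with support $\overline{\mathcal X}$. Assume that no non-zero element of $W_p$ vanishes on $\mathcal X$. By (R1), this holds for every sufficiently large ball. For a neighbourhood $O$ of $\theta_p$, define

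$$\Delta_s(\theta)^2=\inf_{\theta'\in O}\int\mathrm{dist}\{\mu(x+s,\theta),\mu(x,\theta')\}^2\,d\nu(x).$$

This measures how well a function that belongs to the model about one origin can be approximated about another.

*Theorem 3.* Let $\mathcal F$ be a regular model on an RSS $\mathcal M$. Suppose that either

(i) $\mathcal M$ is not flat and $\mathcal F$ is equivariant under all geodesic symmetries, or

(ii) $\mathcal M$ has no Euclidean factor and is not of group type, and $\mathcal F$ is $G$-equivariant.

Then, for $O$ sufficiently small, there are arbitrarily small shifts $s$ with the following property. For every $w$ in a dense open subset of $T_{\theta_p}\Theta$, and every smooth curve $\theta(\epsilon)$ leaving $\theta_p$ with velocity $w$,

$$\liminf_{\epsilon\to0}|\epsilon|^{-3}\Delta_s\{\theta(\epsilon)\}>0.$$

Conversely, link (2) satisfies $\Delta_s(p,B)=O(\|B\|^3)$ for every fixed $s$.

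Theorem 3 shows that no additional parameters can improve on the order attained by the geodesic link. With $n$ observations, the approximation error in the theorem dominates $n^{-1/2}$ once the effect size $\epsilon$ is much larger than $n^{-1/6}$. For link (2) it is negligible when $\epsilon$ is much smaller than $n^{-1/6}$.

### 4.3. Affine recodings

We now drop equivariance and ask for invariance under all affine recodings. The metric plays no part.

*Theorem 4.* Let a connected manifold $\mathcal M$ carry a regular, affine invariant model.

(a) The universal cover of $\mathcal M$ is contractible.

(b) If the model is equivariant under a smooth action of a connected semisimple Lie group, then that action has a fixed point.

*Corollary 1.* An RSS carries a regular, affine invariant model if and only if it has no factor of compact type. It carries one that is also $G$-equivariant if and only if it is flat.

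Theorem 4, part (a), says that on a sphere of dimension at least 2 there is no regular analogue of multivariate polynomial regression of any degree, even if preferred poles or charts are allowed.

## 5. Standard response spaces

Table 1 lists the consequences. Kendall's planar shape space $\Sigma_2^k$ is $\mathbb{CP}^{k-2}$, which is compact, simply connected and not of group type. Its row covers the *corpus callosum* analysis of Cornea *et al.* (2017), where $k=32$.

**Table 1.** Existence of a regular model for $d\ge2$ (matrix spaces have size at least 2 and the congruence invariant metric)

| Response space | Shifts, all isometries | Shifts, $G$ | Affine recodings | Affine recodings, $G$ |
|---|---|---|---|---|
| Euclidean spaces, flat tori | Yes | Yes | Yes | Yes |
| $S^k$ ($k\ne1,3$), $\Sigma_2^k$ ($k\ge3$) | No | No | No | No |
| $S^3$, $\mathrm{SO}(n)$ ($n\ge3$) | No | Yes | No | No |
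| $\mathbb H^3$, complex positive definite matrices of determinant 1 | No | Yes | Yes | No |
| $\mathbb H^k$ ($k\ne1,3$), real positive definite matrices of determinant 1 | No | No | Yes | No |
| Real positive definite matrices | No | Not settled | Yes | No |

## 6. Discussion

On directions in three dimensions and on planar shapes, a finite dimensional equivariant model with two continuous covariates must either depend on their origin or fail to be regular. With a regular link, the centre should therefore be reported as part of the model and held fixed when studies are compared. For rotations, link (3) removes this dependence without extra parameters.

Two cases are not settled. First, we do not know whether a space such as $S^2$ carries a regular shift invariant model with no equivariance. Second, theorem 2 does not cover Euclidean factors, and its local proof cannot do so. The linear covariance link $\Sigma_0+\sum_jx_j\Sigma_j$ (Anderson, 1973) is closed under shifts and congruences wherever it is positive definite, although it is not defined for all $x$.

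## Appendix A: Proofs

Write $\partial_i=\partial/\partial x_i$. We repeatedly use the following consequence of regularity. Let $f_t$ be a smooth family in $\mathcal F$ with $f_{t_0}\equiv q$. Then $f_t=\mu\{\cdot,\theta(t)\}$ near $t_0$, with $\theta(t)$ smooth. Indeed, $\theta(t)$ exists and is continuous by definition 1, and by (R1) evaluation at finitely many covariate values embeds a neighbourhood of $\theta_q$. In particular, $q\mapsto\theta_q$ is smooth, and any Lie group of recodings or response transformations that preserves $\mathcal F$ acts smoothly near the constants.

### A.1. Proof of theorem 3

For the upper bound, use normal co-ordinates at $p$, in which the Christoffel symbols are $O(|y|)$. The geodesic with initial point $Bs$ and velocity $Bx$ reaches $Bs+Bx+O(\|B\|^3)$ at time 1, uniformly for $x\in\overline{\mathcal X}$. This proves the last assertion. We turn to the lower bound.

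*Step 1: approximate generators of the shifts.* The integral defining $\Delta_s(\theta)^2$ is smooth near $(s,\theta,\theta')=(0,\theta_p,\theta_p)$. Its Hessian in $\theta'$ at that point is twice the Gram matrix of $W_p$ in $L^2(\nu)$, which is positive definite. For $(s,\theta)$ near $(0,\theta_p)$ it therefore has a unique local minimizer $\Pi(s,\theta)$, which is smooth and attains the infimum over a small $O$. We have $\Pi(0,\theta)=\theta$ and $\Pi(s,\theta_p)=\theta_p$. By uniqueness, $\Pi(s,\cdot)$ commutes locally with $G$, and with $\sigma_p$ in case (i).

Work in charts centred at $p$ and $\theta_p$, and set

$$\rho(s,x,\theta)=\mu(x+s,\theta)-\mu\{x,\Pi(s,\theta)\}.$$

Suppose that, for some small $s$, the third-order Taylor polynomial of $\rho$ in $\theta$ does not vanish for all $x\in\mathcal X$. Let $\rho_j$, $j\le3$, be its lowest non-zero homogeneous part. Then $\|\rho_j(s,\cdot,w)\|^2_{L^2(\nu)}$ is a non-zero polynomial in $w$, and the lower bound holds wherever this polynomial is non-zero.

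It therefore suffices to derive a contradiction from the assumption that the Taylor polynomial vanishes on $\mathcal X$ for all small $s$. Put $X_i(\theta)=\partial\Pi(s,\theta)/\partial s_i|_{s=0}$. These vector fields are invariant and vanish at $\theta_p$. Differentiating $\rho$ in $s_i$ gives

$$r_i:=\partial_i\mu-X_i\mu=O(|\theta|^4)\qquad(x\in\mathcal X). \tag{5}$$

Now $X_1X_2\mu=\partial_2\partial_1\mu-\partial_2r_1-X_1r_2$, and the last two terms are $O(|\theta|^4)$. Hence $[X_1,X_2]\mu=O(|\theta|^4)$ on $\mathcal X$. Since the differential of the link is injective there,

$$[X_1,X_2]=O(|\theta|^4). \tag{6}$$

*Step 2: a cubic identity.* Regard $W_p$ as a space of $\mathfrak p$-valued functions on $\mathcal X$, and let $V=\{v\in W_p:v(0)=0\}$. The group $K$ acts on $V$ through the values of the functions.

By (R2), $\{\theta:\mu(0,\theta)=p\}$ is a submanifold with tangent space $V$ at $\theta_p$. Bochner's linearization theorem (Duistermaat and Kolk, 2000) gives a $K$-equivariant parameterization $v\mapsto\theta(v)$ of it, tangent to the identity. In case (i) it can be chosen to commute also with $\sigma_p$, which acts on $V$ as $-1$.

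Each tangent vector at $\theta(v)$ is uniquely a sum $\alpha\cdot\theta(v)+d\theta(\xi)$ with $\alpha\in\mathfrak p$ and $\xi\in V$. Let $\alpha_i(v)$ and $\xi_i(v)$ be the components of $X_i$. They are $K$-equivariant. Linearizing equation (5) gives

$$\alpha_i(v)=e_iv+O(|v|^2),\qquad \xi_i(v)=N_iv+Q_i(v)+C_i(v)+O(|v|^4),$$

where $e_iv=\partial_iv(0)$ and $N_iv=\partial_iv-\partial_iv(0)\in V$, and $Q_i$ and $C_i$ are equivariant quadratic and cubic maps.

Under the submersion $(g,v)\mapsto g\theta(v)$, the field $X_i$ is related to the field $(g\alpha_i(v),\xi_i(v))$ on $G\times V$. The bracket of these lifted fields at $(e,v)$ is

$$\bigl([\alpha_1,\alpha_2]+d\alpha_2\,\xi_1-d\alpha_1\,\xi_2,\ \ d\xi_2\,\xi_1-d\xi_1\,\xi_2\bigr).$$

Here $[\alpha_1,\alpha_2]\in\mathfrak k$, and for $Z\in\mathfrak k$ the vectors $(Z,0)$ and $(0,Zv)$ have the same image. So the $V$-component of equation (6) reads

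$$d\xi_2\,\xi_1-d\xi_1\,\xi_2+[\alpha_1,\alpha_2]\,v=O(|v|^4).$$

With $\Xi=dQ_2\,Q_1-dQ_1\,Q_2$, its cubic part is

$$dC_2(v)N_1v-N_1C_2(v)-dC_1(v)N_2v+N_2C_1(v)+\Xi(v)+[e_1v,e_2v]\,v=0. \tag{7}$$

*Step 3: taking a trace.* Fix $a,b\in\mathfrak p$ and put $Z=[a,b]$. The function $\ell=x_1a+x_2b$ lies in $V$ and satisfies $N_i\ell=0$. Differentiating equation (7) at $\ell$ gives the following identity between endomorphisms of $V$:

$$[dC_2(\ell),N_1]-[dC_1(\ell),N_2]+d\Xi(\ell)+Z+\Lambda=0,\qquad \Lambda v=([e_1v,b]+[a,e_2v])\,\ell .$$

Let $Y$ be an endomorphism of $\mathfrak p$ that preserves $V$ when applied to values. It commutes with $N_1$ and $N_2$, so multiplying by $Y$ and taking the trace removes both commutators.

The image of $Y\Lambda$ lies in the space of functions $x_1c_1+x_2c_2$. Computing the trace on that space and using the Jacobi identity,

$$\mathrm{tr}_V(Y\Lambda)=\mathrm{tr}\bigl\{c\mapsto Y([[c,b],a]+[[a,c],b])\bigr\}=\mathrm{tr}_{\mathfrak p}(YZ).$$

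Consequently

$$\mathrm{tr}_V\{Y\,d\Xi(\ell)\}+\mathrm{tr}_V(YZ)+\mathrm{tr}_{\mathfrak p}(YZ)=0. \tag{8}$$

*Step 4: case (i).* Equivariance under $\sigma_p$ makes $\xi_i$ odd, so $Q_i=0$ and $\Xi=0$. Take $Y=Z$ in equation (8). As $K$ is compact, $Z$ is skew on both $V$ and $\mathfrak p$ for suitable inner products. Both remaining traces are therefore non-positive, and so $Z=0$ on $\mathfrak p$. Thus $R(a,b)=0$ for all $a$ and $b$, a contradiction.

*Step 5: case (ii).* Choose an irreducible factor that is not of group type, with tangent space $\mathfrak p_1$. As there is no Euclidean factor, the $\mathfrak p_1$-valued elements of $V$ are exactly those fixed by the isotropy algebras of the other factors. Equivariant maps preserve this subspace, so equation (7) restricts to it and step 3 applies there. We may therefore assume that $\mathfrak p=\mathfrak p_1$.

As a $K$-module, $V$ is then a sum of copies of $\mathfrak p$. Outside the exceptional cases of fact 1 we get $Q_i=0$, and the argument of step 4 gives a contradiction.

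In the exceptional cases, absolute irreducibility gives $V=U\otimes\mathfrak p$ for a space $U$ of scalar functions. Every endomorphism $Y$ of $\mathfrak p$ is then allowed in equation (8). By fact 1, there are linear maps $\beta_i:U\to\mathrm{End}(U)$ with

$$dQ_i(u\otimes c)=\beta_i(u)\otimes J(c).$$

Since $Q_i$ is quadratic,

$$d\Xi(\ell)=[dQ_2(\ell),dQ_1(\ell)]+dQ_2\{Q_1(\ell)\}-dQ_1\{Q_2(\ell)\}.$$

Let $Y$ be skew. The last two terms contribute nothing to the trace, because each $J(c)$ is self-adjoint. The first contributes $\kappa\,\mathrm{tr}(Y[J(a),J(b)])$, where

$$\kappa=\mathrm{tr}\{\beta_2(x_1)\beta_1(x_2)-\beta_2(x_2)\beta_1(x_1)\}$$

does not depend on $a$ or $b$. As $Y$ is an arbitrary skew map, equation (8) gives

$$(1+\dim U)\,R(a,b)=\kappa\,[J(a),J(b)]\qquad\text{for all }a,b\in\mathfrak p.$$

Choose $a$ and $b$ real, diagonal and linearly independent, which is possible because $n\ge3$. Then $R(a,b)=0$, whereas equation (1) gives

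$$[J(a),J(b)]\,a=n^{-1}\{\mathrm{tr}(a^2)\,b-\mathrm{tr}(ab)\,a\}\ne0.$$

Hence $\kappa=0$, and so $R\equiv0$, a contradiction. ∎

### A.2. Proofs of theorems 1 and 2

For a shift invariant regular model, $\Delta_s(\theta)=0$ for all $\theta$ near $\theta_p$. Theorem 3 therefore proves both non-existence statements.

A flat RSS is an abelian Lie group whose isometries are affine. The family $x\mapsto q+\exp(Bx)$ has all the properties stated in theorem 1.

Let $\mathcal M$ be of group type. Then $\mathfrak g=\mathfrak h_+\oplus\mathfrak h_-\oplus\mathfrak g_0$ is a sum of ideals. Here $\mathfrak h_\pm$ generate the left and right translations of the compact factors, and $\mathfrak g_0$ is a complex Lie algebra. Apply to $q$ both the product (3), with $A_j\in\mathfrak h_+$, and the product (4), with $A_j\in\mathfrak g_0$ and $A_*\in\mathfrak p_q\cap\mathfrak g_0$. The two products commute.

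Evaluation at $q$ maps $\mathfrak h_+$ isomorphically onto the compact-type part of $T_q\mathcal M$. The map $A\mapsto(A\cdot q,(iA)\cdot q)$ is an isomorphism from $\mathfrak g_0$ onto two copies of the non-compact-type part. The parameters are thus in smooth bijection with the value and first derivatives of $\mu$ at $0$. There are $m(d+1)$ of them, $W_q$ is the space of affine maps, and the model is regular.

The group $G$ preserves the three ideals and acts complex linearly on $\mathfrak g_0$. Conjugating each factor therefore shows that the model is $G$-equivariant.

Each product has the form $c_1(t_1)\cdots c_l(t_l)$, where $c_j$ is a homomorphism from $\mathbb R$ or $\mathbb C$ to $G$. With $h_0=e$ and $h_j=c_1(s_1)\cdots c_j(s_j)$,

$$\prod_{j=1}^lc_j(t_j+s_j)=\Bigl\{\prod_{j=1}^lh_{j-1}c_j(t_j)h_{j-1}^{-1}\Bigr\}h_l .$$

A shift thus replaces $q$ by $h_lq$ and conjugates the generators. If $A_*$ is present, it becomes $\mathrm{Ad}(h_{l-1})A_*=\mathrm{Ad}(h_l)A_*$, which lies in $\mathfrak p_{h_lq}$. The model is shift invariant. ∎

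### A.3. Proof of theorem 4

The lifts of the members of $\mathcal F$ form a regular, affine invariant model on the universal cover. A group action also lifts, after passing to the universal covering group. We may therefore assume that $\mathcal M$ is simply connected. We use induction on $m$, the case $m=0$ being trivial.

*Step 1: the tangent model is polynomial.* The finite dimensional space $W_q$ is closed under affine substitutions. Closure under shifts makes its elements analytic. Closure under dilations then makes them polynomials, since the Euler operator has finitely many eigenvalues on $W_q$.

The space $\mathcal P_j$ of homogeneous polynomials of degree $j$ is absolutely irreducible under $\mathrm{GL}(d)$. Hence

$$W_q=\bigoplus_j\mathcal P_j\otimes F_j(q),\qquad T_q\mathcal M=F_0(q)=F_1(q)\supseteq F_2(q)\supseteq\cdots,$$

where the inclusions follow by differentiation. Each $\dim F_j(q)$ is lower semicontinuous and $\dim W_q$ is constant, so the $F_j$ are smooth subbundles.

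Let $k\ge1$ be the largest index with $F_k=T\mathcal M$. Put $F=F_{k+1}$ and $r=m-\operatorname{rank}F\ge1$. In a chart, let $\omega(y)$ be a smooth $r\times m$ matrix with kernel $F(y)$.

*Step 2: a differential equation along lines.* Choose constant linear maps $\pi_j$ on $\mathbb R^m$ that restrict to isomorphisms $F_j(y)\to\mathbb R^{\operatorname{rank}F_j}$ for $y$ near a given point. Take $\pi_j$ to be the identity for $j\le k$. The quantities $z_\alpha=\pi_{|\alpha|}\partial^\alpha f(0)$, indexed by multi-indices $\alpha$, are local co-ordinates on $\Theta$. Multiplying $x_i$ by $\lambda$ multiplies $z_\alpha$ by $\lambda^{\alpha_i}$.

The smooth function $\psi=\omega\{f(0)\}\partial_1^{k+1}f(0)$ is unchanged by scaling $x_2,\ldots,x_d$, and has degree $k+1$ under scaling of $x_1$. Letting $\lambda\to0$ and using Taylor's theorem shows that $\psi$ is a weighted homogeneous polynomial in the pure $x_1$-derivatives, with coefficients smooth in $f(0)$. The co-ordinate $\pi_{k+1}\partial_1^{k+1}f(0)$ could enter only linearly. It does not enter, because $d\psi$ vanishes on every $W_q$.

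We obtain a function

$$\mathcal E(y_0,\ldots,y_{k+1})=\omega(y_0)y_{k+1}-\Phi(y_0,\ldots,y_k),$$

polynomial in $y_1,y_2,\ldots$ and of weight $k+1$ when $y_j$ has weight $j$. It vanishes on $(f,\partial_1f,\ldots,\partial_1^{k+1}f)(0)$ for $f$ near the given constant.

For any $f\in\mathcal F$, the map $f(x_0+\lambda Ax)$ tends to a constant as $\lambda\to0$. By affine invariance and homogeneity, the restriction $\gamma$ of any $f\in\mathcal F$ to any line therefore solves $\mathcal E(\gamma,\gamma',\ldots,\gamma^{(k+1)})=0$ while it stays in the chart.

*Step 3: the equation comes from a connection.* Write $\mathcal E_j=\partial\mathcal E/\partial y_j$, which has weight $k+1-j$. Let $D$ be the total derivative along a curve, and put

$$\mathcal L=\sum_j\mathcal E_jD^j,\qquad\mathcal L'=\sum_jj\,\mathcal E_jD^{j-1}.$$

For $f\in\mathcal F$, set $\gamma(t)=f(t,0,\ldots,0)$ and $\eta(t)=\partial_2f(t,0,\ldots,0)$. Differentiate the equation along the lines $t\mapsto(t,s+\lambda t,0,\ldots,0)$ with respect to $s$ and $\lambda$. This gives $\mathcal L\eta=0$ and $\mathcal L(t\eta)=0$, whence $\mathcal L'\eta=0$. It follows that

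$$P=(k+1)\mathcal L-D\mathcal L'$$

annihilates $\eta$. The terms of order $k+1$ cancel, so $P$ has order at most $k$.

The co-ordinates of step 2 show that the following can be prescribed freely, near the constant, at $t=0$:

$$\gamma,\ldots,\gamma^{(k)},\quad\eta,\ldots,\eta^{(k-1)},\quad\pi_{k+1}\gamma^{(k+1)},\quad\pi_{k+1}\eta^{(k)}.$$

The remaining components $\omega\gamma^{(k+1)}$ and $\omega\eta^{(k)}$ are determined by $\mathcal E=0$ and $\mathcal L'\eta=0$. Since the expressions are polynomial in the derivatives, $P\eta=0$ for all jets satisfying these two equations.

In particular, the coefficient of $D^k$ in $P$ annihilates $F$. It has weight 1, so it equals $(k+1)\Gamma(y_1)\omega$ for an $r\times r$ matrix $\Gamma$ of 1-forms. The operator $P-\Gamma(y_1)\mathcal L'$ has order at most $k-1$ and annihilates arbitrary $(k-1)$-jets. It therefore vanishes on $\{\mathcal E=0\}$. With $\nabla=D+\Gamma(y_1)$, comparing coefficients gives

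$$(k+1-j)\,\mathcal E_j=(j+1)\,\nabla\mathcal E_{j+1}\qquad(0\le j\le k)\quad\text{on }\{\mathcal E=0\}.$$

For $j\ge1$ these relations do not involve $y_{k+1}$, so they hold identically. Starting from $\mathcal E_{k+1}=\omega$, we get

$$\mathcal E_j=\binom{k+1}{j}\nabla^{k+1-j}\omega,$$

identically for $j\ge1$ and on $\{\mathcal E=0\}$ for $j=0$. Euler's identity $(k+1)\mathcal E=\sum_jj\,\mathcal E_jy_j$ and Leibniz's rule now give

$$\mathcal E=\nabla^k(\omega\gamma')\ \text{ identically},\qquad\mathcal L\eta=\nabla^{k+1}(\omega\eta)\ \text{ on }\{\mathcal E=0\}. \tag{9}$$

*Step 4: the connection is flat.* Put $\mathcal T=d\omega+\Gamma\wedge\omega$ and $\Omega=d\Gamma+\Gamma\wedge\Gamma$. Linearize the first identity in (9) in an arbitrary direction $\eta$, commute the covariant derivatives, and compare with the second identity. On $\{\mathcal E=0\}$ this yields

$$\nabla^k\mathcal T(\eta,\gamma')+\sum_{j=0}^{k-1}\nabla^j\bigl\{\Omega(\eta,\gamma')\,\nabla^{k-1-j}(\omega\gamma')\bigr\}=0 .$$

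The coefficient of $\eta^{(k)}$ shows that $\mathcal T=0$. The coefficient of $\eta^{(k-1)}$ then shows that $\Omega(u,v)\omega(v)=0$ for all $u$ and $v$. Thus $\Omega(u,v)\omega(w)$ is alternating in all three arguments. Its cyclic sum is zero by the Bianchi identity $\Omega\wedge\omega=d\mathcal T+\Gamma\wedge\mathcal T$, so it vanishes. As $\omega$ is onto, $\Omega=0$.

In a parallel frame we therefore have $\omega=d\phi$ for a local submersion $\phi$ to $\mathbb R^r$. By equation (9), $\phi\circ f$ is locally a polynomial of degree at most $k$ for every $f\in\mathcal F$.

*Step 5: globalization.* Let $h$ be any smooth local function such that every $h\circ f$ is locally a polynomial of degree at most $k$. Differentiating at the constants shows that $dh$ annihilates $F$, so locally $h=\tilde h\circ\phi$.

Since $F_k=T\mathcal M$, the map $\theta\mapsto\phi\circ\mu(\cdot,\theta)$ is a submersion, at the constants, into the space of polynomial maps of degree at most $k$. Hence $\tilde h(c+ut^k)$ has degree at most $k$ in $t$ for all small $u$. Its coefficient of $t^{2k}$ shows that $\tilde h$ has zero Hessian, so $\tilde h$ is affine.

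The local maps $\phi$ thus differ by affine transformations. As $\mathcal M$ is simply connected, they continue to a submersion $\phi:\mathcal M\to\mathbb R^r$, and every $\phi\circ f$ is a polynomial of degree at most $k$ on $\mathbb R^d$. A group preserving $\mathcal F$ preserves this class of functions $h$. It therefore acts affinely on $\mathbb R^r$, with $\phi$ equivariant.

*Step 6: induction.* The map

$$\theta\mapsto\bigl(\mu(0,\theta),\ \phi\circ\mu(\cdot,\theta)-\phi\{\mu(0,\theta)\}\bigr)$$

takes values in the product of $\mathcal M$ with the polynomial maps of degree at most $k$ that vanish at $0$. It is a submersion along the constants and sends them diffeomorphically onto $\mathcal M\times\{0\}$. It therefore has a section near $\mathcal M\times\{0\}$ that extends $y\mapsto\theta_y$.

This gives a positive continuous function $\delta$ on $\mathcal M$ and members $f_{y,u}\in\mathcal F$, depending continuously on $(y,u)$ for $|u|<\delta(y)$, with

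$$f_{y,u}(0)=y,\qquad f_{y,0}\equiv y,\qquad\phi\{f_{y,u}(x)\}=\phi(y)+x_1u.$$

For arbitrary $u\in\mathbb R^r$, put $\tau=1+|u|/\delta(y)$ and $\chi(y,u)=f_{y,u/\tau}(\tau,0,\ldots,0)$. Then $\chi$ is continuous, $\chi(y,0)=y$ and $\phi\{\chi(y,u)\}=\phi(y)+u$.

Any homotopy $c_t$ in $\mathbb R^r$ with initial lift $y_0$ now lifts as $\chi(y_0,c_t-c_0)$. Hence $\phi$ is a surjective fibration over a contractible base. Every fibre $\mathcal M'=\phi^{-1}(c)$ is thus weakly homotopy equivalent to $\mathcal M$, and in particular is connected and simply connected.

The members of $\mathcal F$ with values in $\mathcal M'$ form an affine invariant model. By the submersion property in step 5, their parameters form a submanifold near the constants. Its tangent space is $\{w\in W_q:d\phi\,w=0\}$, which contains all affine maps into $T_q\mathcal M'$. This model is therefore regular. Since $\dim\mathcal M'<m$, the fibre is contractible by induction, which proves part (a).

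For part (b), an affine action of a connected semisimple group on $\mathbb R^r$ has a fixed point $c$, by Weyl's theorem on complete reducibility. The group preserves $\phi^{-1}(c)$ and the model on it, so by induction it has a fixed point there. ∎

### A.4. Proof of corollary 1

A factor of compact type prevents the universal cover from being contractible. Without such a factor, $\mathcal M$ is diffeomorphic to an abelian Lie group and inherits its linear model.

If a regular, affine invariant model is $G$-equivariant, then the semisimple part of $G$ has a fixed point by theorem 4, part (b). This subgroup is normal and $G$ is transitive, so it acts trivially. Hence $\mathcal M$ is flat. The converse is contained in theorem 1. ∎

## References

Anderson, T. W. (1973) Asymptotically efficient estimation of covariance matrices with linear structure. *Ann. Statist.*, **1**, 135–141.

Auslander, L. and Markus, L. (1955) Holonomy of flat affinely connected manifolds. *Ann. Math.*, **62**, 139–151.

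Benito, P., Draper, C. and Elduque, A. (1999) On some algebras related to simple Lie triple systems. *J. Algebra*, **219**, 234–254.

Brockett, R. W. (1984) Robotic manipulators and the product of exponentials formula. In *Mathematical Theory of Networks and Systems*, pp. 120–129. Berlin: Springer.

Cornea, E., Zhu, H., Kim, P. and Ibrahim, J. G. (2017) Regression models on Riemannian symmetric spaces. *J. R. Statist. Soc.* B, **79**, 463–482.

Davies, R. B. (1977) Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika*, **64**, 247–254.

Duistermaat, J. J. and Kolk, J. A. C. (2000) *Lie Groups*. Berlin: Springer.

Fletcher, P. T. (2013) Geodesic regression and the theory of least squares on Riemannian manifolds. *Int. J. Comput. Visn*, **105**, 171–185.

Hanik, M. and von Tycowicz, C. (2026) Bi-invariant geodesic regression: existence, uniqueness, and convergence. *Preprint* arXiv:2609.31526.

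Helgason, S. (1978) *Differential Geometry, Lie Groups, and Symmetric Spaces*. New York: Academic Press.

Hinkle, J., Fletcher, P. T. and Joshi, S. (2014) Intrinsic polynomials for regression on Riemannian manifolds. *J. Math. Imgng Visn*, **50**, 32–52.

Kim, H. J., Adluru, N., Collins, M. D., Chung, M. K., Bendlin, B. B., Johnson, S. C., Davidson, R. J. and Singh, V. (2014) Multivariate general linear models (MGLM) on Riemannian manifolds with applications to statistical analysis of diffusion weighted images. In *Proc. Conf. Computer Vision and Pattern Recognition*, pp. 2705–2712.

Laquer, H. T. (1992) Invariant affine connections on symmetric spaces. *Proc. Am. Math. Soc.*, **115**, 447–454.

Lin, Z., Müller, H.-G. and Park, B. U. (2023) Additive models for symmetric positive-definite matrices and Lie groups. *Biometrika*, **110**, 361–379.

McCullagh, P. (2002) What is a statistical model? *Ann. Statist.*, **30**, 1225–1310.

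Peixoto, J. L. (1990) A property of well-formulated polynomial regression models. *Am. Statistn*, **44**, 26–30.

Presnell, B., Morrison, S. P. and Littell, R. C. (1998) Projected multivariate linear models for directional data. *J. Am. Statist. Ass.*, **93**, 1068–1077.

Schade, J., von Tycowicz, C. and Hanik, M. (2025) Bi-invariant geodesic regression with data from the Osteoarthritis Initiative. *Preprint* arXiv:2502.11826.

Steyer, L., Stöcker, A. and Greven, S. (2023) Regression in quotient metric spaces with a focus on elastic curves. *Preprint* arXiv:2305.02075.

Stöcker, A., Steyer, L. and Greven, S. (2023) Functional additive models on manifolds of planar shapes and forms. *J. Computnl Graph. Statist.*, **32**, 1600–1612.

Wolf, J. A. (2011) *Spaces of Constant Curvature*, 6th edn. Providence: American Mathematical Society.
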